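\documentclass{article}
\usepackage[a4paper,total={5.8in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{rk}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\rs}{\rho^*_\sigma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rv}{rv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\title{Sharp step-size limits for unadjusted Langevin importance sampling of convex rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beh, Morio, Simatos and Weissmann estimate Gaussian rare event probabilities by running Langevin dynamics on a logistic smoothing, of width $\sigma$ and offset $\mu$, of the zero-variance density. We study the invariant law $\nu$ of the unadjusted Langevin algorithm with step size $\eps$ for this target. The limit state function is fixed, convex and Lipschitz, and $\sigma$, $\mu$ and $\delta=\eps/\sigma$ are small. This range extends far beyond the stability limit $\eps\asymp\sigma^2$ of existing analyses. We prove that the squared Hellinger distance from $\nu$ to the zero-variance density has exact order $\sigma+\mu+\delta$. Importance sampling from $\nu$ has relative variance at least of order $\sigma+\mu+\delta\log(2+\delta/(\mu+\sqrt\eps))$. If $\mu\ge4\sigma\log(1/\sigma)$, this order is attained by affine limit state functions that are positive at the origin, and by smooth ones with bounded failure set. For $\mu\asymp\sqrt\sigma$ and $\eps=\sigma^\theta$, sampling is consistent for all $\theta>1$, but the critical exponent for importance sampling is $3/2$. For each $\theta\in(1,3/2)$ we construct planar wedges on which the variance exceeds any prescribed power of $1/\sigma$.
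\end{abstract}

\tableofcontents

\section{Introduction}
Let $\rho=N(0,I)$ on $\R^d$, let $g:\R^d\to\R$ be a limit state function (LSF), and let $A=\{g\le0\}$ be its failure set. The quantity to estimate is $p=\rho(A)$. We identify measures with their densities. Importance sampling (IS) with $N$ independent draws from a density $q$ has normalized root mean square error $(\rv(q)/N)^{1/2}$, where
\[
\rv(q)=\int\frac{(\rho^*-q)^2}{q},\qquad \rho^*=\frac{\one_A\rho}{p}.
\]
We call $\rv(q)$ the relative variance. It dominates the squared Hellinger distance $H^2(q,\rho^*)=\int(\sqrt q-\sqrt{\rho^*})^2$.

\subsection{Langevin sampling of the smoothed optimal density}
Markov chain importance sampling \cite{BLT} builds $q$ from the output of a chain aimed at $\rho^*$. To make gradients usable, Beh, Morio, Simatos and Weissmann \cite{BMSW}, following \cite{UPMS}, replace $\rho^*$ by
\[
\rs=\frac{F_\sigma\rho}{p_\sigma}\propto e^{-V_\sigma},\qquad
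F_\sigma=\frac1{1+e^{(g-\mu)/\sigma}},\qquad
V_\sigma(x)=-\log F_\sigma(x)+\frac{|x|^2}2 .
\]
Here $p_\sigma$ is the normalizing constant, and their example of an admissible offset is $\mu\asymp\sqrt\sigma$. Their algorithm uses interacting particles. Their analysis concerns its non-interacting version, the unadjusted Langevin algorithm (ULA)
\begin{equation}\label{eq:ula}
X_{k+1}=X_k-\eps\nabla V_\sigma(X_k)+\sqrt{2\eps}\,Z_k,\qquad Z_k\ \text{i.i.d.}\ N(0,I).
\end{equation}

They prove two separate bounds: one on $\rv(\rs)$, which improves as $\sigma\to0$ \cite[Theorem 3.1]{BMSW}, and one on the bias of ULA, which deteriorates \cite[Corollary 3.7]{BMSW}. The second assumes $|g|\le r$ and needs $\eps\lesssim\sigma^2e^{-(r-\mu)/\sigma}$. Their experiments suggest a very different scale. When $\eps$ is divided by $100$, the smallest usable smoothing parameter is also divided by $100$ \cite[Section 3.3]{BMSW}. We therefore ask how large $\eps$ can be in terms of $\sigma$, and what the discretization costs in the IS step.

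\subsection{Literature overview}
For convex $g$ with bounded first and second derivatives, the Lipschitz constant $L$ of $\nabla V_\sigma$ has order $\sigma^{-2}$, so general results already remove the exponential factor above. Pedrotti and Whalley \cite{PW} bound the Wasserstein bias of ULA by $6\eps L\sqrt d$ for $1$-strongly convex potentials when $\eps\le1/L$. Results for non-smooth potentials \cite{DMM,Leh} involve instead the squared Lipschitz constant of $\log F_\sigma$, which again has order $\sigma^{-2}$. So does the near-linear bias bound of Xin and Zhang \cite{XZ} for Moreau envelopes. None of these bounds is small unless $\eps\ll\sigma^2$. Langevin algorithms with quadratic penalties, whose drift is unbounded, are studied in \cite{GHZ}.

For rare events, \cite{CHK} proves consistency of a related smoothing for the continuous-time interacting dynamics. Schuster and Klebanov \cite{SK} weight the output of ULA by an estimate of its own density, and \cite{AKW} bounds the error caused by estimating a proposal. We know of no earlier lower bound or exact order for the IS error of \eqref{eq:ula} in the joint limit $\sigma,\eps\to0$.

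\subsection{Contribution and organization of the work}
We study the invariant law $\nu$ of \eqref{eq:ula} for a fixed convex Lipschitz LSF, and take $\nu$ itself as the IS proposal. This isolates the effect of smoothing and discretization from that of burn-in and density fitting. The relevant parameter is
\[
\delta=\eps/\sigma .
\]
Section~\ref{sec:tradeoff} assumes that $\sigma,\mu,\delta$ are small. It gives the exact order of $H^2(\nu,\rho^*)$, a lower bound on $\rv(\nu)$ for every such LSF, and matching upper bounds under further conditions. Section~\ref{sec:wedge} shows that a corner of $A$ can make $\rv(\nu)$ diverge while $\nu\to\rho^*$ in total variation. The proofs are in Section~\ref{sec:proofs}.

The following picture guides the proofs. When $\eps\gg\sigma^2$, a particle that crosses $\{g=\mu\}$ is thrown back by a distance of order $\delta$, much more than its usual step $\sqrt\eps$. These kicks are rare, but they deplete a boundary layer of width $\delta$, and the IS weights are large there. The same depletion is known for diffusions that jump from the boundary \cite{BP}. We also borrow the entropy method of \cite{DMM}, and the classical fact that a subgradient step moves towards every sufficiently feasible point \cite{MS}.

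\section{Trade-off between smoothing and step size}\label{sec:tradeoff}
\begin{assumption}\label{ass}
The LSF $g$ is convex, non-constant and $K$-Lipschitz, and $g(x_0)=-a<0$ for some $x_0\in\R^d$.
\end{assumption}
This assumption is in force throughout, and $\nabla g$ denotes any measurable choice of subgradient. We take $\sigma>0$, $\mu\ge0$ and $0<\eps\le1/4$. The positive constants $c,c_0,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $g$ and the choice of $K$ and $x_0$. In particular they may depend on $d$ and $p$.

\subsection{Influence of the step size on the sampling bias}
We start with an explicit replacement for \cite[Corollary 3.7]{BMSW} in the convex case. It requires neither boundedness nor smoothness of $g$.

\begin{prop}\label{prop:bias}
Let $D=2d+2+|x_0|^2$ and $\Delta=\max\{4\eps,\,2K^2\delta/a\}$. If $\Delta\le1$, then
\[
W_2^2(\nu,\rs)+2\KL(\nu\,|\,\rs)\le\Delta D .
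\]
Moreover, the law $\nu_k$ of $X_k$ started from $X_0\sim\rho$ satisfies
\[
W_2^2(\nu_k,\rs)\le(1-\eps)^kW_2^2(\rho,\rs)+\Delta D+2\eps\big(|x_0|^2+\log(2/p)\big).
\]
\end{prop}

Thus $\eps=o(\sigma)$ suffices for the bias to vanish. For no LSF can this be relaxed to a small fixed ratio $\eps/\sigma$.

\begin{thm}\label{thm:hell}
There is $c_0>0$ such that, for $\sigma,\mu,\delta\le c_0$,
\[
H^2(\nu,\rho^*)\asymp\sigma+\mu+\delta .
\]
If $\delta\in(0,c_0]$ is fixed and $\sigma,\mu\to0$, then $\liminf W_2(\nu,\rs)>0$.
\end{thm}

\subsection{Influence of the step size on the importance sampling error}
Our main lower bound compares $\nu$ with the ideal proposal $\rs$.

\begin{thm}\label{thm:lower}
There is $c_0>0$ such that, for $\sigma,\mu,\delta\le c_0$, we have $\rv(\rs)\asymp\sigma+\mu$ and
\[
\rv(\nu)\gtrsim\sigma+\mu+\delta\log\Big(2+\frac{\delta}{\mu+\sqrt\eps}\Big).
\]
\end{thm}

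For the upper bounds we assume $\mu\ge4\sigma\log(1/\sigma)$. This slightly strengthens the condition $e^{-\mu/\sigma}=o(\sigma)$ of \cite{BMSW}, and it holds for $\mu\asymp\sqrt\sigma$ and small $\sigma$.

\begin{thm}\label{thm:upper}
There is $c_0>0$ such that the following holds when $\sigma,\mu,\delta\le c_0$ and $\mu\ge4\sigma\log(1/\sigma)$.
\begin{enumerate}
\item[(i)] If $g$ is affine with $g(0)>0$, or if $A$ is bounded and $\nabla g$ is Lipschitz, then
\[
\rv(\nu)\asymp\mu+\delta\log\Big(2+\frac{\delta}{\mu+\sqrt\eps}\Big).
\]
\item[(ii)] For any $g$ satisfying Assumption~\ref{ass}, if $\delta\le\mu/(2K^2)$, then
\[
\rv(\nu)\lesssim\mu+\delta\log^{2d}(1/\mu).
\]
The logarithm can be omitted if $A$ is bounded or if $tA\subset A$ for all $t\ge1$.
\end{enumerate}
\end{thm}

\begin{rk}
Case (i) includes the linear test case of \cite{BMSW}. Since $\sigma+\delta\ge2\sqrt\eps$, no tuning in the range of Theorem~\ref{thm:lower} gives $\rv(\nu)=o(\sqrt\eps)$. In case (i), the choice $\sigma=\sqrt{\eps/\log(1/\eps)}$ and $\mu=4\sigma\log(1/\sigma)$ gives $\rv(\nu)\asymp\sqrt{\eps\log(1/\eps)}$.
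\end{rk}

\section{A consistent sampler with diverging importance sampling error}\label{sec:wedge}
Theorem~\ref{thm:upper}(i) might suggest that the restriction $\delta\lesssim\mu$ in (ii) is only technical. It is already needed, up to subpolynomial factors, for an intersection of two half-planes. In this section we fix $\mu_0>0$ and let $\sigma\to0$ with
\begin{equation}\label{eq:power}
\mu=\mu_0\sigma^\gamma,\qquad\eps=\sigma^\theta,\qquad0<\gamma<1,\quad\theta>1 .
\end{equation}

\begin{thm}\label{thm:wedge}
Assume \eqref{eq:power} with $\theta<1+\gamma$, and let $n\ge1$. There is $\omega_0\in(0,1]$ such that, for all $\omega\in(0,\omega_0]$ and $\beta\in\R$, the LSF
\[
g(x)=|x_2|+\omega(\beta-x_1),\qquad x\in\R^2,
\]
has $\rv(\nu)\ge\sigma^{-n}$ for all sufficiently small $\sigma$.
\end{thm}

The relative variance of crude Monte Carlo is $(1-p)/p$, so on this wedge IS from $\nu$ is eventually far worse. Substituting \eqref{eq:power} in the four theorems gives the following summary.

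\begin{corollary}
Under Assumption~\ref{ass} and \eqref{eq:power}, $\nu\to\rho^*$ in total variation.
\begin{enumerate}
\item If $\theta>1+\gamma$, then $\rv(\nu)\asymp\rv(\rs)\asymp\sigma^\gamma$ for every $g$.
\item If $\theta<1+\gamma$, then $\rv(\nu)/\rv(\rs)\to\infty$ for every $g$. In the setting of Theorem~\ref{thm:upper}(i), $\rv(\nu)\asymp\sigma^{\theta-1}\log(1/\sigma)$. For a thin enough wedge, $\rv(\nu)\to\infty$.
\end{enumerate}
\end{corollary}

For the offset $\mu\asymp\sqrt\sigma$ of \cite{BMSW}, the critical step size for IS is therefore $\sigma^{3/2}$. It lies strictly between the stability limit $\sigma^2$ and the sampling limit $\sigma$.

\section{Concluding remarks}
The offset $\mu$ has a role that the analysis of $\rs$ alone does not reveal: it keeps the depleted layer outside $A$. In Theorem~\ref{thm:wedge} the large weights occur on a set of vanishing $\rho^*$-mass, so a finite run may well fail to detect them.

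Our lower bounds pass to accurate fits $q$ of $\nu$, because $\rv(q)^{1/2}\ge H(\nu,\rho^*)-H(q,\nu)$. They do not exclude a fit that repairs the boundary layer. We have not treated large $\delta$, non-convex LSFs or adaptive steps, and we do not claim that the Wasserstein rate in Proposition~\ref{prop:bias} is optimal. Interacting particles raise a further difficulty, since their Euler scheme can diverge even for Gaussian targets \cite{TC}.

\section{Proofs}\label{sec:proofs}
Write $\alpha=1-\eps$, $\ell=\mu+\sqrt\eps$, $S(t)=1/(1+e^{-t})$, and
\[
s=1-F_\sigma=S\Big(\frac{g-\mu}\sigma\Big),\qquad b=\delta s\nabla g,\qquad Tx=x-\eps\nabla V_\sigma(x)=\alpha x-b(x).
\]
Let $\xi\sim N(0,2\eps I)$, with density $\varphi$. The kernel $Q(x,\cdot)$ of ULA is the law of $Tx+\xi$. The free kernel $Q_0(x,\cdot)$ is the law of $\alpha x+\xi$. We write $m(\psi)=\int\psi\,dm$.

Since $|Tx|\le\alpha|x|+K\delta$ and bounded sets are small for $Q$, the invariant law $\nu$ exists and is unique \cite{MT}. Let $X\sim\nu$ be independent of $\xi$. Unrolling the recursion shows that $X$ is distributed as the sum of a Gaussian vector and a bounded one. Its density $f(z)=\E\varphi(z-TX)$ is bounded, continuous and positive.

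From Section~\ref{sec:prelim} on, we assume $\sigma,\mu,\delta\le c_0$ and decrease $c_0$ finitely many times. Then $\eps\le\min\{\sigma,\delta\}$ and $\Delta\lesssim\delta$.

\subsection{Proof of Proposition~\ref{prop:bias}}
Convexity gives
\begin{equation}\label{eq:slater}
\langle\nabla g(x),x-x_0\rangle\ge g(x)+a .
\end{equation}
Since $tS(t)\ge-1$ and $\mu\ge0$, it follows that $\langle s\nabla g/\sigma,x-x_0\rangle\ge as/\sigma-1$. Put $\Psi(x)=|x|^2/2+as(x)/\sigma$. Then
\[
\eps|\nabla V_\sigma|^2\le2\eps|x|^2+2K^2\delta s/\sigma\le\Delta\Psi .
\]
Expand the square, and use $2\langle x,x-x_0\rangle=|x|^2+|x-x_0|^2-|x_0|^2$ and $\Delta\le1$. This gives
\begin{equation}\label{eq:drift}
\E|Tx+\xi-x_0|^2\le\alpha|x-x_0|^2-\eps\Psi(x)+\eps D .
\end{equation}
Hence $\nu(\Psi)\le D$, and in particular
\begin{equation}\label{eq:moments}
\nu(s)\le D\sigma/a,\qquad\E|X|^2\le2D .
\end{equation}

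Let $\Ent(m)=\int m\log m+\frac d2\log2\pi$ and $\Lambda=-\log p_\sigma$. As $F_\sigma\ge1/2$ on $A$, we have $0\le\Lambda\le\log(2/p)$. Also $\KL(m|\rs)=\Ent(m)+m(V_\sigma)-\Lambda$. We use \cite[Lemma 5]{DMM}: if $m,m'$ have finite second moments and $\Ent(m')<\infty$, then
\[
W_2^2(m*\varphi,m')\le W_2^2(m,m')-2\eps\big(\Ent(m*\varphi)-\Ent(m')\big).
\]
Since $V_\sigma$ is $1$-strongly convex,
\[
|Tx-y|^2\le\alpha|x-y|^2-2\eps\big(V_\sigma(x)-V_\sigma(y)\big)+\eps\Delta\Psi(x).
\]
Integrate this against an optimal coupling of $m$ and $\rs$, and apply the quoted lemma to the image of $m$ under $T$. We obtain
\begin{equation}\label{eq:evi}
W_2^2(mQ,\rs)+2\eps\Ent(mQ)\le\alpha W_2^2(m,\rs)+2\eps\big(\Lambda-m(V_\sigma)\big)+\eps\Delta\,m(\Psi).
\end{equation}
Taking $m=\nu$ proves the first claim.

For the second, set $G_k=W_2^2(\nu_k,\rs)+2\eps\Ent(\nu_k)+\Delta\E|X_k-x_0|^2$. Since $\KL\ge0$ and $V_\sigma\ge0$,
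\[
\Lambda-m(V_\sigma)\le\min\{\Ent(m),\Lambda\}\le\alpha\Ent(m)+\eps\Lambda .
\]
So \eqref{eq:drift} and \eqref{eq:evi} give $G_{k+1}\le\alpha G_k+\eps(\Delta D+2\eps\Lambda)$. Initially $G_0\le W_2^2(\rho,\rs)+\Delta D$. Finally, $\KL(\nu_k|\rho)\ge0$ implies $\Ent(\nu_k)\ge-\E|X_k-x_0|^2-|x_0|^2$, so $W_2^2(\nu_k,\rs)\le G_k+2\eps|x_0|^2$. Iterating the recursion concludes the proof. \qed

\subsection{Two preliminary lemmas}\label{sec:prelim}
\begin{lemma}\label{lem:layer}
There is a ball $\mathcal B$, depending only on $g$ and $x_0$, with the following properties.
\begin{enumerate}
\item[(a)] For $u\ge-a/2$ and $t>0$, $\rho(u<g\le u+t)\le Ct$. If also $u+t\le1$, then $\rho(\mathcal B\cap\{u<g\le u+t\})\ge ct$.
\item[(b)] Let $M\ge1$, $t>0$ and $w\in\R$. Let $y\in\mathcal B$ satisfy $g(y)\ge\max\{-a/2,\,w-Mt\}$. If $|y'-y|\le Mt$ and $t'\ge t/2$, then $N(y',t'^2I)$ gives mass at least $c_M>0$ to $\{g>w\}$.
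\end{enumerate}
\end{lemma}
\begin{proof}
Use polar coordinates centred at $x_0$. At radius $r$, wherever $g\ge-a/2$, the radial slope of $g$ lies in $[a/(2r),K]$ by \eqref{eq:slater}. Since $r^d\rho$ is bounded, the upper bound in (a) follows by integration along rays.

A non-constant convex function is unbounded above. Choose $\mathcal B$ centred at $x_0$ and containing a non-empty open set on which $g>1$. Each ray through this set meets the layer inside $\mathcal B$, over a length at least $t/K$ and at radii at least $a/(2K)$. This proves the lower bound.

In (b), \eqref{eq:slater} gives $|\nabla g(y)|\ge c$. The set $\{g>w\}$ contains the half-space $\{x:\langle\nabla g(y),x-y\rangle>Mt\}$, which is within distance $CMt$ of $y'$.
\end{proof}

If $t=\sqrt{n\eps}\le1$, then $Q_0^n(y,\cdot)=N(\alpha^ny,t'^2I)$ with $t'^2\ge1-\alpha^{2n}\ge t^2/2$ and $|\alpha^ny-y|\le t^2|y|$. So part (b) applies to this measure.

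Part (a) gives $\rho(F_\sigma\one_{A^c})\asymp\sigma+\mu$ and $\rho(s\one_A)\lesssim\sigma+e^{-a/(2\sigma)}\lesssim\sigma$. In particular $|p_\sigma-p|\lesssim\sigma+\mu$. Since $1/F_\sigma\le1+2s$ on $A$,
\[
\rs(A^c)\le H^2(\rs,\rho^*)\le\rv(\rs)\le p_\sigma p^{-2}\big(p+2\rho(s\one_A)\big)-1 .
\]
Together with Proposition~\ref{prop:bias} and $H^2\le\KL$, this yields
\begin{equation}\label{eq:ideal}
H^2(\rs,\rho^*)\asymp\rv(\rs)\asymp\sigma+\mu,\qquad H^2(\nu,\rs)\lesssim\delta .
\end{equation}

The next lemma is the key to the lower bounds. It says that, in stationarity, ULA can be coupled with the free chain except at a fraction $O(\sigma)$ of its steps. A direct use of \eqref{eq:moments} would give only $O(\sqrt\eps)$.

\begin{lemma}\label{lem:kick}
For all $n\ge1$, $\|\nu Q_0^n-\nu\|_{\rm TV}\le Cn\sigma$.
\end{lemma}
\begin{proof}
By telescoping, it suffices to bound
\[
\tau=\|\nu Q_0-\nu Q\|_{\rm TV}\le\E\min\{1,|b(X)|/\sqrt\eps\}.
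\]
Let $h$ range over the $2d$ vectors $\pm\sqrt\eps\,e_i$. For each $x$, one of them satisfies $g(x+h)\ge g(x)+\sqrt{\eps/d}\,|\nabla g(x)|$. For $u\ge0$ we have $S(t+u)\ge\frac12\min\{1,e^{t+u}\}\ge\frac12\min\{1,uS(t)\}$. As $|b|/\sqrt\eps=\sqrt\eps\,s|\nabla g|/\sigma$, we obtain
\[
\tau\le2\sqrt d\,\sum_hm(h),\qquad\text{where }m(h)=\E s(X+h).
\]
Now $m(h)=\E\int s(TX+w)\varphi(w-h)\,dw$ and $\varphi(w-h)^2=e^{1/2}\varphi(w)\varphi(w-2h)$. The Cauchy--Schwarz inequality gives
\[
m(h)^2\le e^{1/2}\,m(0)\,m(2h).
\]

By convexity of $g$, the set $\{s\ge s(x+2h)\}$ contains a half-space with $x+2h$ on its boundary. If $|x|\le\eps^{-1/2}$, this point is within $3\sqrt\eps$ of $\alpha x$, and so $s(x+2h)\le CQ_0s(x)$. By \eqref{eq:moments} and Markov's inequality,
\[
m(0)\lesssim\sigma,\qquad m(2h)\le C\big(\nu(s)+\tau\big)+2D\eps\lesssim\sigma+\tau .
\]
Therefore $\tau^2\lesssim\sigma(\sigma+\tau)$, which implies $\tau\lesssim\sigma$.
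\end{proof}

\subsection{Proof of Theorems~\ref{thm:hell} and~\ref{thm:lower}}
Write $H=H(\nu,\rho^*)$. The bound $H^2\lesssim\sigma+\mu+\delta$ follows from \eqref{eq:ideal}.

We next show that $H^2\gtrsim\delta$. We have $\nu(A^c)\le H^2$, and $\rho^*(\psi)\le2\nu(\psi)+2H^2$ whenever $0\le\psi\le1$. Take $\psi=Q_0^n\one_{A^c}$ with $t=\sqrt{n\eps}\le\min\{1,a/2\}$. By Lemma~\ref{lem:layer}, $\psi\ge c$ on $\mathcal B\cap\{-t<g\le0\}$, so $\rho^*(\psi)\ge c_1t$. As $n\sigma=t^2/\delta$, Lemma~\ref{lem:kick} gives
\[
c_1t\le4H^2+C_1t^2/\delta .
\]
Let $c_2=c_1/(2C_1)$. If $\sqrt\eps\le c_2\delta$, choose $n$ so that $c_2\delta/2\le t\le c_2\delta$. Then $H^2\ge c_1t/8\gtrsim\delta$.

If $\sqrt\eps>c_2\delta$, then $|Ty-y|\lesssim\sqrt\eps$ on $\mathcal B$. Take $\psi=Q\one_{A^c}$ instead. Lemma~\ref{lem:layer} gives $\rho^*(\psi)\gtrsim\sqrt\eps$, while $\nu(\psi)=\nu(A^c)\le H^2$. Again $H^2\gtrsim\delta$.

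By \eqref{eq:ideal} and the triangle inequality, $\sigma+\mu\lesssim H^2+\delta\lesssim H^2$. We have proved
\begin{equation}\label{eq:firstlower}
\rv(\nu)\ge H^2\asymp\sigma+\mu+\delta .
\end{equation}

To obtain the logarithm, let $\ell\le t\le\delta$, $n=\lceil t^2/\eps\rceil$ and $E_t=\mathcal B\cap\{-2t<g\le-t\}$. On $E_t$ we have $g\ge\mu-3t$, so $Q_0^ns\ge c$ there by Lemma~\ref{lem:layer}(b). Lemma~\ref{lem:kick} and \eqref{eq:moments} give
\[
\nu(E_t)\lesssim\nu(s)+n\sigma\lesssim t^2/\delta,\qquad\text{whereas}\quad\rho^*(E_t)\gtrsim t .
\]
Hence there is $c_3\in(0,1)$ such that, for $\ell\le t\le c_3\delta$, we have $\nu(E_t)\le\rho^*(E_t)/2$ and
\[
\int_{E_t}\frac{(\rho^*-f)^2}f\ge\frac{(\rho^*(E_t)-\nu(E_t))^2}{\nu(E_t)}\gtrsim\delta .
\]
The sets $E_t$ with $t=2^j\ell\le c_3\delta$, $j\ge0$, are disjoint. Summing over them and using \eqref{eq:firstlower} and \eqref{eq:ideal} proves Theorem~\ref{thm:lower}.

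Finally, fix $\delta$ and $t=c_3\delta$, and let $\sigma,\mu\to0$. Eventually $\ell\le t$, so $\nu(E_t)\le\rho^*(E_t)/2$. The fixed set $E_t$ has positive $\rho^*$-mass and a null boundary, so no subsequence of the laws $\nu$ converges weakly to $\rho^*$. Since $\rs\to\rho^*$, the last claim of Theorem~\ref{thm:hell} follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Define $\Omega=\{g\le\mu/2\}$ and $\Omega_0=\{g\le\mu/2-K^2\delta\}$. The assumption on $\mu$ gives
\begin{equation}\label{eq:smallb}
s\le\sigma^2\quad\text{and}\quad|b|\le\eps K\sigma\qquad\text{on }\Omega .
\end{equation}
We first bound $f$ from below on $\Omega_0$.

\begin{lemma}\label{lem:density}
Let $z\in\Omega_0$.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1]$, $f(z)\ge c\,\eta^{2d}\exp\big(-\frac12(1+5\eta)(|z|+K\sigma)^2\big)$.
\item[(b)] If $tz\in\Omega_0$ for all $t\ge1$, then $f(z)\ge c\exp\big(-|z|^2/(2-2\sigma)\big)$.
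\end{enumerate}
\end{lemma}
\begin{proof}
For $z'\in\Omega_0$ and every $x$,
\[
|\alpha(x-z')-b(x)|\le\alpha|x-z'|+\eps K\sigma .
\]
For $x\in\Omega$ this follows from \eqref{eq:smallb}. Otherwise $\langle\nabla g(x),x-z'\rangle\ge K^2\delta$, so $2\alpha\langle b(x),x-z'\rangle\ge|b(x)|^2$ and the last term is not needed.

In case (a) put $z_k=z$ and $B=|z|+K\sigma$. In case (b) put $z_k=\alpha^{-k}z$ and $B=K\sigma$. In both cases,
\begin{equation}\label{eq:fejer}
|Tx-z_k|\le\alpha|x-z_{k+1}|+\eps B .
\end{equation}

We apply \eqref{eq:fejer} to Gaussian test functions of growing width. For $\lambda\in(0,1)$, define
\[
m_k=\min\big\{1,\sqrt{(k+1)\eps/\eta}\big\},\quad u_k=\lambda\alpha^{-k}m_k,\quad v_0=0,\quad\alpha^2v_{k+1}=v_k+2\eps-\eps u_k .
\]
Then $w_k=\alpha^{2k}v_k=\eps\sum_{j<k}\alpha^{2j}(2-u_j)$ satisfies
\begin{equation}\label{eq:wk}
w_k\ge(1-\alpha^k)(\alpha^k+1-\lambda),\qquad w_k\to w_\infty\in[1-\lambda,2].
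\end{equation}
In particular $v_k>0$ for $k\ge1$. Set
\[
J_k=(v_k+2\eps)^{-d/2}\,\E\exp\Big(-\frac{|TX-z_k|^2}{2(v_k+2\eps)}\Big),
\]
so that $f(z)=(2\pi)^{-d/2}J_0$. By stationarity, $J_k=v_k^{-d/2}\E e^{-|X-z_k|^2/(2v_k)}$ for $k\ge1$. From \eqref{eq:fejer} and Cauchy--Schwarz,
\[
\frac{|Tx-z_k|^2}{v_k+2\eps}\le\frac{|x-z_{k+1}|^2}{v_{k+1}}+\frac{\eps B^2}{u_k}.
\]
Consequently
\begin{equation}\label{eq:J}
J_k\ge\alpha^{-d}(1+r_k)^{-d/2}e^{-\eps B^2/(2u_k)}J_{k+1},\qquad r_k=\frac{\eps\alpha^{2k}u_k}{w_{k+1}} .
\end{equation}

Since $\sum_{j\le x}j^{-1/2}\le2\sqrt x$, we have $\sum_k\eps/u_k\le(1+2\eta)/\lambda$. Next, the arithmetic--geometric mean inequality gives $1-\alpha^{k+1}\ge\eps(k+1)\alpha^{k/2}$. With \eqref{eq:wk} and partial fractions, this yields
\[
r_k\le\frac{\alpha^{k/2}m_k}{k+1}+\frac{\alpha^k-\alpha^{k+1}}{\alpha^{k+1}+1-\lambda}.
\]
Splitting at $(k+1)\eps=\eta$ and $(k+1)\eps=1$ shows that the first terms sum to at most $5+\log(1/\eta)$. The second terms sum to at most $2\int_0^1(u+1-\lambda)^{-1}du\le2\log(2/(1-\lambda))$. Iterating \eqref{eq:J} therefore gives
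\[
f(z)\ge c\,\eta^{d/2}(1-\lambda)^de^{-(1+2\eta)B^2/(2\lambda)}\lim_{k\to\infty}\alpha^{-kd}J_k .
\]
By dominated convergence, the limit is $w_\infty^{-d/2}$ in case (a) and $w_\infty^{-d/2}e^{-|z|^2/(2w_\infty)}$ in case (b). Take $\lambda=1/(1+\eta)$ for (a), and $\eta=1$, $\lambda=\sigma$ for (b).
\end{proof}

\paragraph{Reduction to the boundary layer.}
Let $R^2=8\log(1/\mu)$, and note that $\sigma R^2\le1$. Lemma~\ref{lem:density}(a) with $\eta=1/20$ gives $f(z)\gtrsim e^{-3|z|^2/4}$ on $\Omega_0$. Hence
\[
\int_{\Omega_0\cap\{|z|>R\}}\frac{\rho^2}f\lesssim e^{-R^2/8}=\mu .
\]
With $\eta=R^{-2}$, it gives $\rho/f\lesssim M_\mu:=\log^{2d}(1/\mu)$ on $A\cap\Omega_0\cap\{|z|\le R\}$. We may take $M_\mu=1$ if $A$ is bounded, by choosing $\eta=1$. By Lemma~\ref{lem:density}(b), we may also take $M_\mu=1$ if $g$ is affine with $g(0)>0$, or if $tA\subset A\subset\Omega_0$ for all $t\ge1$.

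Let $E=\{z\in A:f(z)<\rho^*(z)/16\}$. Off $E$, we have $(\rho^*-f)^2/f\le25(\sqrt{\rho^*}-\sqrt f)^2$. On $A$ we have $\rs\ge\rho^*/4$, because $p_\sigma\le2p$. Thus $\sqrt{\rs}-\sqrt f\ge\sqrt{\rho^*}/4$ on $E$, and $\rho^*(E)\le16H^2(\nu,\rs)\lesssim\delta$. Combining these estimates,
\begin{equation}\label{eq:reduce}
\rv(\nu)\le25H^2(\nu,\rho^*)+\int_E\frac{(\rho^*)^2}f\lesssim\mu+\delta M_\mu+\int_{A\setminus\Omega_0}\frac{\rho^2}f .
\end{equation}
If $\delta\le\mu/(2K^2)$, then $A\subset\Omega_0$. This proves (ii), and the upper bound in (i) for this range.

\paragraph{The boundary layer in case (i).}
Suppose now that $\delta>\mu/(2K^2)$. Then
\begin{equation}\label{eq:sep}
\eps/\delta^2=\sigma/\delta\lesssim1/\log(1/\sigma).
\end{equation}
If $g$ is affine, rotate so that it depends only on $x_1$. Under $\nu$ the other coordinates are independent $N(0,(1-\eps/2)^{-1})$ variables, and each multiplies $1+\rv(\nu)$ by $(1-\eps^2/4)^{-1/2}$. We may thus assume $d=1$ for affine $g$. In both cases of (i), the set $\{-a/2\le g\le1\}$ is now bounded, and $|\nabla g|\ge c$ on it by \eqref{eq:slater}.

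Fix $\chi\in C_c^\infty(\R)$ with $\chi(u)=e^u-1$ on $[0,K^2+1]$ and $\chi\le0$ outside $[0,K^2+2]$. Put $w=\mu/2-g$ and $\psi=\chi(w/\delta)$. The positive part $\psi_+$ is supported in $\Omega\cap\{g\ge-a/2\}$.

Let $z\in\Omega\setminus\Omega_0$ and $\zeta=(\eps z+\xi)/\alpha$. For $y\in\Omega$, \eqref{eq:smallb} and $e^{-u}\ge1-u$ give
\[
\varphi(z-Ty)\ge\varphi(z-\alpha y)\big(1-C\sigma|z-\alpha y|-C\eps\sigma^2\big).
\]
Therefore
\begin{equation}\label{eq:adj}
\int\psi_+(y)\varphi(z-Ty)\,dy\ge\E\psi_+(z+\zeta)-C\sigma\sqrt\eps .
\end{equation}
Because $\nabla g$ is Lipschitz, $w(z+\zeta)-w(z)=-\langle\nabla g(z),\zeta\rangle+O(|\zeta|^2)$. This increment has mean $O(\eps)$, second moment at least $c\eps$, and third absolute moment $O(\eps^{3/2})$. Also $\chi''(w(z)/\delta)\ge1$. By Taylor's formula and \eqref{eq:sep}, the right side of \eqref{eq:adj} is at least
\[
\psi(z)+\frac\eps{\delta^2}\Big(c-C\delta-C\frac{\sqrt\eps}\delta-C\delta\sqrt\eps\Big)\ge\psi(z).
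\]

The continuous, compactly supported function $\psi_+/f$ attains its maximum $M>0$ at some $z_*\in\Omega$. If $z_*\notin\Omega_0$, then
\[
Mf(z_*)=\int Mf(y)\varphi(z_*-Ty)\,dy>\int\psi_+(y)\varphi(z_*-Ty)\,dy\ge\psi(z_*),
\]
a contradiction. So $z_*$ lies in $\Omega_0$ and in a fixed ball, and Lemma~\ref{lem:density}(a) gives $M\le C$. Hence $f\gtrsim\psi_+$ everywhere. In particular $f\gtrsim w/\delta$ on $\Omega\setminus\Omega_0$.

For $z\in\Omega\setminus\Omega_0$, the increment $w(z+\zeta)-w(z)$ lies in $[c\sqrt\eps,C\sqrt\eps]$ with probability at least $c$. Stationarity, $f\gtrsim\psi_+$ and \eqref{eq:adj} then also give $f(z)\gtrsim\sqrt\eps/\delta$. Thus $f\gtrsim(|g|+\ell)/\delta$ on $A\setminus\Omega_0$. By Lemma~\ref{lem:layer}(a),
\[
\int_{A\setminus\Omega_0}\frac{\rho^2}f\lesssim\int_0^{K^2\delta}\frac{\delta\,du}{u+\ell}\lesssim\delta\log(2+\delta/\ell).
\]
Together with \eqref{eq:reduce} and Theorem~\ref{thm:lower}, this proves (i). \qed

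\subsection{Proof of Theorem~\ref{thm:wedge}}
Put $t=\sqrt{\ell\delta}$ and $L=\log(1/\sigma)$. Since $1<\theta<1+\gamma<2$, there is $\kappa=\kappa(\gamma,\theta)>0$ such that
\[
\sigma/\sqrt\eps,\quad\ell/t,\quad t/\delta,\quad\delta\qquad\text{are all }O(\sigma^\kappa).
\]
Fix $m\ge1$ with $\kappa m>n+4$. In this proof constants may also depend on $m,\mu_0,\gamma,\theta$, and $\sigma$ is small. We call a quantity negligible if it is $O(\sigma^j)$ for every $j$. We will show that $\nu$ gives very little mass to the $t$-neighbourhood of the tip of the wedge.

\paragraph{A test function.}
Let $\varrho$ be the convolution of $u\mapsto\max\{1,u\}$ with a smooth even probability density supported in $[-1,1]$. It is nondecreasing and at least $\max\{1,u\}$. It equals $1$ for $u\le0$ and $u$ for $u\ge2$. Let
\[
P(u)=\exp\Big(-m\int_0^u\frac{dv}{\varrho(v)}\Big).
\]
Then $\log P$ is decreasing, convex and $m$-Lipschitz, and $P(u)\asymp u^{-m}$ for $u\ge1$. Take a smooth $h:\R\to[1,10]$ that equals $10-w^2$ for $|w|\le2$ and is constant outside $[-3,3]$. Define
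\[
u(x)=\frac{x_1-\beta}t,\qquad r(x)=t\varrho(u(x)),\qquad\Phi(x)=P(u(x))\,h\Big(\frac{x_2}{\omega r(x)}\Big).
\]
As $\varrho^{(j)}=O(\varrho^{1-j})$, we have $|\nabla^j\Phi|\le CP(u)r^{-j}$ for $j\le3$.

On $\{g\le\omega t\}$ we have $u\ge-1$ and $|x_2|\le\omega t(1+u)\le2\omega r$. There $\partial_2^2\Phi=-2P(u)/(\omega r)^2$. Also $|\partial_1^2\Phi|\le C_mP(u)/r^2$, with $C_m$ depending only on $m$. Indeed, $w=x_2/(\omega r)$ satisfies $|\partial_1^jw|\le C'|w|r^{-j}$ for $j=1,2$, with an absolute constant $C'$. Choosing $\omega_0$ small in terms of $m$, we obtain
\begin{equation}\label{eq:super}
(\partial_1^2+\partial_2^2)\Phi\le-P(u)/r^2\qquad\text{on }\{g\le\omega t\}.
\end{equation}

Since $(Tx)_1=\alpha x_1+\omega\delta s(x)$, we have $u(Tx)\ge\alpha\big(u(x)+\omega\delta s(x)/t\big)-1$. For all $u$, $P(\alpha u-1)\le CP(u)$. For $v\ge0$, $P(u+v)\le P(v)(1+P(u))$, by monotonicity if $u\ge0$ and by log-convexity if $u<0$. Setting $\eta=P(\omega\delta/(2t))\asymp(t/\delta)^m$, we deduce
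\begin{align}
\Phi(Tx)&\le CP(u(x))&&\text{for all }x,\label{eq:w1}\\
\Phi(Tx)&\le C\eta\big(1+P(u(x))\big)&&\text{if }g(x)\ge\mu.\label{eq:w2}
\end{align}

\paragraph{A drift inequality.}
Let $U=\{g\le\omega t,\ u\le2\}$. We claim that, for every $y\in\R^2$,
\begin{equation}\label{eq:claim}
\E\Phi\big(T(y+\xi)\big)\le\Phi(y)-c\,\eps t^{-2}\one_U(y)+C\eta .
\end{equation}
Write $x=y+\xi$, $P=P(u(y))$ and $r=r(y)$. Then $P(u(x))\le Pe^{m|\xi|/t}$. Let $\mathcal G=\{|\xi|\le\omega t/4\}$. Since $\sqrt\eps/t=O(\sigma^\kappa)$, the expectation $\E[e^{m|\xi|/t}\one_{\mathcal G^c}]$ is negligible. Negligible quantities are $O(\eta)$.

If $g(y)>\omega t$, then $g(x)\ge\omega t/2\ge\mu$ on $\mathcal G$. By \eqref{eq:w1} and \eqref{eq:w2}, the left side of \eqref{eq:claim} is at most $C\eta(1+P)\le\Phi(y)+C\eta$. If $u(y)\ge\omega\delta/(2t)$, it is at most $CP\le C\eta$ by \eqref{eq:w1}. In both cases $y\notin U$, so \eqref{eq:claim} holds.

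In the remaining case, $g(y)\le\omega t$, $|y|\le C$, $P\le C$ and $t\le r\le\delta$. On $\mathcal G$ we have $|\alpha x-y|\le t$, and over this distance $P(u(\cdot))$ and $r(\cdot)$ change by bounded factors. Taylor's formula and \eqref{eq:super} give
\begin{equation}\label{eq:free}
\E\Phi(\alpha x)\le\Phi(y)-\frac{\eps P}{r^2}\Big(1-Cr-C\eps-C\frac{\sqrt\eps}r\Big)+C\eta\le\Phi(y)-\frac{\eps P}{2r^2}+C\eta .
\end{equation}
We now compare $\Phi(Tx)$ with $\Phi(\alpha x)$. On $\mathcal G$ we have $\Phi(\alpha x)\ge cP$, and
\[
\Phi(Tx)-\Phi(\alpha x)\le
\begin{cases}
C\delta e^{-L^2}/t&\text{if }g(x)\le\mu-\sigma L^2,\\
CP&\text{if }\mu-\sigma L^2<g(x)<\mu,\\
C\eta-cP&\text{if }g(x)\ge\mu .
\end{cases}
\]
The first bound uses $s(x)\le e^{-L^2}$ and is negligible. The other two follow from \eqref{eq:w1} and \eqref{eq:w2}.

The middle case is much less likely than the last. Let $Z\sim N(0,1)$ and $0<\tau\le1$. The hazard rate of $Z$ is at most $L+1$ on $(-\infty,L]$. Treating $v\le L$ and $v>L$ separately, we get for every $v\in\R$
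\[
\P(v-\tau<Z<v)\le\big(e^{\tau(L+1)}-1\big)\P(Z\ge v)+e^{-(L-1)^2/2}.
\]
The function $g$ is the maximum of two affine functions, each with gradient of norm at least $1$. Apply the last inequality to each of them, with $\tau\le\sigma L^2/\sqrt{2\eps}=o(1/L)$. Uniformly in $y$,
\[
\P\big(\mu-\sigma L^2<g(x)<\mu\big)\le o(1)\,\P\big(g(x)\ge\mu\big)+C\eta .
\]
Hence $\E\Phi(Tx)\le\E\Phi(\alpha x)+C\eta$. Since $P\ge c$ and $r\le2t$ when $y\in U$, \eqref{eq:free} completes the proof of \eqref{eq:claim}.

\paragraph{Conclusion.}
Let $Y=TX$. Then $Y+\xi\sim\nu$, so $T(Y+\xi)$ has the law of $Y$. Also $\E\Phi(Y)<\infty$, by \eqref{eq:w1} and the Gaussian tails of $X$. Integrating \eqref{eq:claim} gives $\P(Y\in U)\lesssim\eta t^2/\eps$.

Let $E=A\cap\{u\le1\}$, a triangle of area $\omega t^2$ at the tip of the wedge. On $\mathcal G$, the event $Y+\xi\in E$ implies $Y\in U$. Hence $\nu(E)\lesssim\eta t^2/\eps$, while $\rho^*(E)\gtrsim t^2$. By Cauchy--Schwarz,
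\[
1+\rv(\nu)\ge\frac{\rho^*(E)^2}{\nu(E)}\gtrsim\eps t^2\Big(\frac\delta t\Big)^m\gtrsim\sigma^{4-\kappa m},
\]
where we used $t^2\ge\eps\ge\sigma^2$. Since $\kappa m>n+4$, the theorem follows. \qed

\end{document}
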